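# The Lifted $\ell_1$ ADMM Recovers Sparse Signals after Its Regularizer Has Vanished

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive ADMM of Rahimi, Kang and Lou for the lifted $\ell_1$ model sends a parameter $\alpha$ to zero, and at $\alpha=0$ the regularizer is identically zero. We ask what the algorithm computes there. Started from the origin, it becomes a form of matching pursuit that converges for every linear system of full row rank. If the ADMM penalty is not too large, this pursuit recovers all $s$-sparse vectors in $\mathbb R^n$ from $O(s\log n)$ Gaussian measurements. In a very sparse regime, the adaptive algorithm produces exactly the same iterates with high probability, for every lifting function of bounded slope and every fixed decay rate. Consequently, for $s\le n^{0.3}$ it recovers signals with Gaussian amplitudes from $s\log n$ measurements, where $\ell_1$ minimization fails.

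## 1. Introduction

Compressed sensing seeks an $s$-sparse vector $x^*\in\mathbb R^n$ from $m<n$ measurements $b=Ax^*$. For Gaussian $A$ and $s\ll n$, $\ell_1$ minimization needs about $2s\log(n/s)$ measurements [7]. Reweighting the $\ell_1$ norm [4] can lower this number for suitable signals [10]. Rahimi, Kang and Lou [16] unified many reweighting schemes in the lifted $\ell_1$ model
$$
\min_{Ax=b}F_{g,\alpha}(x),\qquad F_{g,\alpha}(x)=\min_{u\in U}\ \langle u,|x|\rangle+\alpha g(u).
$$
With $\Omega=\{x:Ax=b\}$ and a fixed penalty $\rho>0$, their adaptive alternating direction method of multipliers (ADMM) reads
$$
\begin{aligned}
u^{k+1}&\in\arg\min_{u\in U}\ \langle u,|x^k|\rangle+\alpha_k g(u),\\
x^{k+1}&=\operatorname{shrink}(y^k-v^k/\rho,\ u^{k+1}/\rho),\\
y^{k+1}&=\operatorname{Proj}_\Omega(x^{k+1}+v^k/\rho),\\
v^{k+1}&=v^k+\rho(x^{k+1}-y^{k+1}).
\end{aligned}\tag{1.1}
$$
Here $\operatorname{shrink}(z,u)_i=\operatorname{sign}(z_i)(|z_i|-u_i)_+$ and $\alpha_k=(1-\eta)^k\alpha_0$.

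The decay of $\alpha$ is motivated by the convergence of $F_{g,\alpha}/\alpha$ to the $\ell_0$ penalty, up to constants. However, (1.1) never divides by $\alpha$, and the regularizer it actually uses tends to zero. This raises a question: *what does (1.1) compute once its regularizer has vanished, and how much do $g$ and $\eta$ matter?* In [16], a very fast decay is expected to give poor solutions. Yet the experiments there show that two different lifting functions perform alike, and that ADMM is less sensitive to $\eta$ than the difference of convex algorithm (DCA).

Existing theory does not answer this question. The convergence analysis in [16] concerns the unconstrained model with fixed $\alpha$. Like the general results in [18], it uses a smooth term and yields stationarity. Barber and Sidky [2] allow two nonsmooth terms under a restricted strong convexity assumption. Chen and Gu [5] prove recovery by a projected gradient method when the concavity of the penalty is below a threshold. In (1.1) the concavity grows without bound while $\rho$ stays fixed. For Douglas–Rachford splitting with a sparsity constraint, the guarantee in [9] is local.

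In this paper we analyze (1.1) from the start $x^0=y^0=v^0=0$ without using its objective. There are three contributions.

- We identify the iteration at $\alpha=0$ as a convergent form of matching pursuit (Theorem 2.5).
- We prove recovery from Gaussian measurements. Over a finite horizon, the support is found with essentially arbitrary weights (Theorem 3.2). At $\alpha=0$ the iterates converge to $x^*$ (Theorem 3.3), and $O(s\log n)$ measurements suffice for all sparse signals simultaneously (Theorem 3.4).
- We give conditions under which the adaptive algorithm coincides with the iteration at $\alpha=0$, so that its iterates do not depend on $g$ or $\eta$ (Theorem 4.1). It then succeeds where $\ell_1$ minimization fails (Corollary 4.2).

To our knowledge, these are the first recovery guarantees for (1.1) from a cold start.

Section 2 treats general matrices, Section 3 proves the recovery results, and Section 4 returns to the adaptive algorithm. Section 5 concludes, and one longer proof is given in the Supplement.

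## 2. The Endpoint of the Lifted $\ell_1$ Homotopy

We fix notation in Section 2.1, prove an energy bound in Section 2.2, and relate the iteration to matching pursuit in Section 2.3.

### 2.1. Definitions and Notations

The matrix $A$ has full row rank, and $P=A^\top(AA^\top)^{-1}A$ is the projection onto its row space. We write $\|\cdot\|$ for the Euclidean or operator norm, $P_{JJ}$ for a principal submatrix, and $\Pi_J$ for the projection onto the coordinates in $J$. Unless stated otherwise,
$$
S=\operatorname{supp}x^*,\quad s=|S|\ge1,\quad x_{\min}=\min_{i\in S}|x_i^*|,\quad \theta=m/n,\quad r=\rho\|x^*\|.
$$

Every run starts from $x^0=y^0=v^0=0$, so $x^1=0$. The *active set* is $T_k=\bigcup_{j\le k}\operatorname{supp}x^j$. Index $i$ is *activated* at the first step $\tau_i$ with $x_i^{\tau_i}\ne0$.

**Definition 2.1.**

- A weight rule is *admissible* if $u^{k+1}\in[0,1]^n$ is a Borel function of $x^0,\dots,x^k$ that does not otherwise depend on $A$, and $u_i^{k+1}=1$ for $i\notin T_k$.
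- A lifting $(g,U)$ has *slope* $G$ if, for $\alpha_k>0$, its update gives $u_i^{k+1}=1$ when $x_i^k=0$ and $u_i^{k+1}=0$ when $|x_i^k|>G\alpha_k$.
- The *endpoint iteration* is (1.1) with $u_i^{k+1}=0$ for $i\in T_k$ and $u_i^{k+1}=1$ otherwise.

The Type B functions of [16] are separable, with strictly decreasing components on $[0,1]$ and bounded derivatives. Such a function has slope $G=\max_i\sup|g_i'|$. Both liftings tested in [16] have slope $1$. After rescaling, the SCAD, MCP, capped $\ell_1$, log-sum, transformed $\ell_1$ and error function weights are all admissible, for any schedule $\alpha_k>0$.

The endpoint weights solve the $u$-subproblem at $\alpha=0$. That subproblem has many solutions, and Theorem 4.1 shows that small positive values of $\alpha$ select this one.

Multiplying $x^*,x^k,y^k,\alpha_k$ by $\rho$ reduces (1.1) to the case $\rho=1$. **We take $\rho=1$ in all lemmas and proofs.**

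### 2.2. Properties of the Iteration

Define
$$
e^k=x^k-x^*,\qquad X^k=\sum_{j=1}^k e^j,\qquad q^k=2X^k-X^{k-1},\qquad \xi^k=y^k-v^k/\rho,
$$
with $X^0=0$. Thus $\xi^k$ is the input of the next shrinkage. We also set
$$
\mathcal E(Y,Y^-)=\|(I-P)(Y-Y^-)\|^2+\|PY\|^2,\qquad E_k=\mathcal E(X^k,X^{k-1}).
$$
In this subsection the weights are arbitrary in $[0,\infty]$. An infinite weight sets the corresponding coordinate to zero.

**Lemma 2.2.** *For $k\ge1$,*
$$
v^k=PX^k,\qquad \xi^k=x^k-Pq^k,\qquad \|\xi^k-x^*\|^2=E_k .
$$
*If all weights are at most $1$, then $\|v^k\|\le\sqrt n+\|Px^*\|$.*

*Proof.* We have $\operatorname{Proj}_\Omega(z)=z-P(z-x^*)$. If $v^k$ lies in the range of $P$, then $y^{k+1}=x^{k+1}-Pe^{k+1}$ and $v^{k+1}=v^k+Pe^{k+1}$. Induction gives the first two identities. The third follows from the orthogonal decomposition $\xi^k-x^*=(I-P)e^k-PX^k$.

The same decomposition gives $v^{k+1}=-P(\xi^k-x^{k+1})$ for $k\ge1$. If the weights are at most $1$, then $\|\xi^k-x^{k+1}\|_\infty\le1$. Finally, $v^1=-Px^*$. ∎

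In particular, if $x^k$ and $x^*$ are supported in $J$, then
$$
\Pi_{J^c}\xi^k=-\Pi_{J^c}Pq^k,\qquad \|\Pi_{J^c}Pq^k\|^2\le E_k. \tag{2.1}
$$

The next lemma starts from the standard energy identity behind the firm nonexpansiveness of Douglas–Rachford splitting [12].

**Lemma 2.3.** *Suppose $P_{JJ}\succeq\lambda I$ with $\lambda>0$. Let $Y^-,Y,f$ be supported in $J$, and put*
$$
Y^+=\Pi_J(I-P)(2Y-Y^-)-f,\qquad \mathcal E^+=\mathcal E(Y^+,Y).
$$
*Then*
$$
\mathcal E^++\big(\sqrt{\lambda\mathcal E^+}-\|f\|\big)_+^2\le\mathcal E(Y,Y^-)-2\langle f,Y^+-Y\rangle. \tag{2.2}
$$
*For $f=0$ this gives $\mathcal E^+\le\mathcal E(Y,Y^-)/(1+\lambda)$. The lemma also holds for singular $P_{JJ}$ if all vectors lie in its range and $\lambda$ is its smallest positive eigenvalue.*

*Proof.* Work in $\mathbb R^J$ with $M=P_{JJ}$ and $N=I-M$, and write $\|z\|_M^2=\langle z,Mz\rangle$. Put $h=Y-Y^-$ and $h^+=Y^+-Y$. The recursion is equivalent to $N(h^+-h)=-(MY^++f)$. Its inner product with $2h^+$ gives
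$$
\mathcal E^+-\mathcal E(Y,Y^-)+\|h^+-h\|_N^2+\|h^+\|_M^2=-2\langle f,h^+\rangle .
$$
Since $0\preceq N\preceq I$, we have $\|h^+-h\|_N^2\ge\|MY^++f\|^2$. Since $M^2\succeq\lambda M$ and $M\succeq\lambda N$, we have $\|MY^+\|^2+\|h^+\|_M^2\ge\lambda\mathcal E^+$. The triangle inequality now yields (2.2). ∎

**Lemma 2.4 (Energy bound).** *Let $J\supseteq S$ and $P_{JJ}\succeq\lambda I$ with $\lambda>0$. Suppose that $x^1,\dots,x^K$ are supported in $J$, and that $f^{k+1}:=\Pi_J(\xi^k-x^{k+1})$ satisfies $\|f^{k+1}\|\le\Phi$ for $1\le k<K$. For $\gamma\in(0,1]$ put $B=(1+\gamma)\Phi+r/\gamma$. Then*
$$
E_k\le B^2/\lambda\quad\text{and}\quad\|X^k\|\le B/\lambda\qquad(1\le k\le K).
$$

*Proof.* By Lemma 2.2, $X^{k+1}=\Pi_J(I-P)q^k-f^{k+1}$, so Lemma 2.3 applies. Shrinkage gives $f_i^{k+1}x_i^{k+1}\ge0$ for any weights. Hence
$$
-2\langle f^{k+1},e^{k+1}\rangle\le2\langle f^{k+1},x^*\rangle\le2\Phi r .
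$$
If $E_{k+1}>E_k$, then (2.2) forces $\sqrt{\lambda E_{k+1}}\le\Phi+\sqrt{2\Phi r}\le B$. Since $\lambda E_1=\lambda r^2\le B^2$, the first bound follows by induction. The second follows from $\lambda\|X^k\|^2\le E_k$. ∎

### 2.3. Connections to Matching Pursuit

Let $\sigma^k$ have the entry $\operatorname{sign}x_i^k$ when $\tau_i=k$, and zero otherwise. By Lemma 2.2, the endpoint iteration satisfies
$$
x^{k+1}=\Pi_{T_{k+1}}(x^k-Pq^k)-\sigma^{k+1},\qquad k\ge1. \tag{2.3}
$$
A *phase* is a maximal interval of steps $k\ge1$ on which $T_k$ is constant.

For an index set $T$, let $z(T)$ minimize $\|(AA^\top)^{-1/2}(Az-b)\|$ over vectors supported in $T$. The vector of residual correlations is
$$
c(T)=A^\top(AA^\top)^{-1}\big(b-Az(T)\big)=P\big(x^*-z(T)\big),
$$
and it vanishes on $T$. Orthogonal matching pursuit (OMP), applied to the system with orthonormalized rows, enlarges $T$ by an index that maximizes $|c_j(T)|$. Let $\lambda_T$ be the smallest positive eigenvalue of $P_{TT}$, or $1$ if there is none.

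**Theorem 2.5.** *Run the endpoint iteration with any $A$ of full row rank, any $b$, and any $\rho>0$. Put $R=\sqrt n+\rho\|Px^*\|$.*

*(i) At every step $k$ of a phase with active set $T$ and first step $k_0$,*
$$
\rho\max_{j\notin T}\big|\xi_j^k-(k+1)c_j(T)\big|\le\Delta_k:=R\sqrt{5/\lambda_T}\,(1+\lambda_T)^{-(k-k_0)/2}.
$$

*(ii) There is $\ell_0=\ell_0(A,b)$ such that, for all $\rho\le1$, every index activated at the end of a phase with at least $\ell_0$ steps maximizes $|c_j(T)|$.*

*(iii) The iterates $x^k$ converge linearly to a solution of $Ax=b$.*

*Proof.* (i) Put $d=z(T)-x^*$ and $Y^k=X^k-kd=\sum_{j=1}^k(x^j-z(T))$. Up to the end of the phase, $Y^k$ is supported in $T$. Since $Pd$ vanishes on $T$, the vectors $PY^k$ and $Pd$ are orthogonal. Therefore $\|PY^k\|\le\|v^k\|\le R$.

If $k$ and $k+1$ lie in the phase, (2.3) becomes
$$
Y^{k+1}=\Pi_T(I-P)(2Y^k-Y^{k-1}).
$$
Write $Y^k=Z^k+V^k$, with $Z^k$ in the range of $P_{TT}$ and $V^k$ in its kernel. Then $PV^k=0$, and $V^k-V^{k-1}$ equals a constant vector $w$ throughout the phase. We have $\|Z^k\|\le R/\sqrt{\lambda_T}$, so $\mathcal E(Z^{k_0},Z^{k_0-1})\le5R^2/\lambda_T$. Lemma 2.3 gives $\mathcal E(Z^k,Z^{k-1})\le\Delta_k^2$. Finally,
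$$
\xi^k=z(T)+w+(k+1)c(T)+\big[(I-P)(Z^k-Z^{k-1})-PZ^k\big].
$$
The first two terms are supported in $T$, and the bracket has squared norm $\mathcal E(Z^k,Z^{k-1})$.

(ii) Let $k>k_0$ be the last step of the phase, and let $j$ be activated at step $k+1$. Then $|\xi_j^k|>1$, whereas $|\xi_i^{k-1}|\le1$ for all $i\notin T$. By (i),
$$
|c_j(T)|\ge\frac{k}{k+1}\cdot\frac{1-\Delta_k}{1+\Delta_{k-1}}\,\|c(T)\|_\infty .
$$
This inequality is unaffected by rescaling $c(T)$. Its factor tends to $1$ with the length of the phase, uniformly in $T$ and in $\rho\le1$. There are finitely many pairs $(T,j)$, so (ii) follows.

(iii) The active set only grows, so the last phase is infinite. In that phase $|\xi_j^k|\le1$ for all $j\notin T$, and (i) forces $c(T)=0$. Hence $x^k=z(T)+w+Z^k-Z^{k-1}$ converges linearly to $z(T)+w\in\Omega$. ∎

*Remark 2.6.* The dual variable accumulates the residual correlations until one of them reaches the threshold, and this is the source of sparsity. Short phases need not follow the OMP rule, so the recovery theorems for OMP [19, 21] do not apply. The decaying term in (i) is the linear Douglas–Rachford regime studied for basis pursuit in [6]. A related connection between inverse scale space methods and OMP appears in [3].

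## 3. Exact Recovery Analysis

From now on, $A$ has independent $\mathcal N(0,1)$ entries and $m\le n/2$. We use three standard facts.

**Lemma 3.1.** *Fix an index set $J$ and put $M=P_{JJ}$.*

*(i) There is an absolute constant $C_0$ such that, for $\delta\in(0,1)$ and $|J|\le\delta^2m/C_0$,*
$$
\Pr(\|M-\theta I\|>\delta\theta)\le2\exp(-\delta^2m/C_0).
$$

*(ii) Let $q$ be a function of $M$ that is supported in $J$. Then $\|\Pi_{J^c}Pq\|$ is a function of $M$, and for $j\notin J$ and $t>0$,*
$$
\Pr\big(|(Pq)_j|\ge t\ \big|\ M\big)\le2\exp\Big(-\frac{(n-|J|)t^2}{2\|\Pi_{J^c}Pq\|^2}\Big).
$$

*(iii) If $|J|=s\le m$, then $M$ has a density on $\{0\prec M\prec I\}$ proportional to*
$$
\det(M)^{(m-s-1)/2}\det(I-M)^{(n-m-s-1)/2}.
$$

*Proof.* The range of $P$ is a uniformly random subspace. Part (i) is the concentration of random projections [20, Lemma 5.3.2], applied to a $1/4$-net of the unit sphere of $\mathbb R^J$. Part (iii) is the matrix beta distribution [14, Section 3.3].

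For (ii), note that $\|\Pi_{J^c}Pq\|^2=\langle q,(M-M^2)q\rangle$. Conjugating $P$ by an orthogonal map of the coordinates outside $J$ preserves both its law and $M$. Given $M$, the vector $\Pi_{J^c}Pq$ is therefore uniform on a sphere, and the spherical cap bound [1, Lemma 2.2] applies. ∎

### 3.1. Arbitrary Weights

The first result covers all admissible liftings and all schedules, including a constant $\alpha$.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Fix $x^*$, $\rho$, an admissible rule and an integer $K\ge1$. Suppose $n\ge C_\varepsilon$ and*
$$
m\ge\big((2+\varepsilon)s+C_\varepsilon r^2\big)\log(nK).
$$
*Then, with probability at least $1-n^{-1/C_\varepsilon}$, for all $1\le k\le K$,*
$$
\operatorname{supp}x^k\subseteq S\qquad\text{and}\qquad\Big\|\frac1k\sum_{j=1}^kx^j-x^*\Big\|\le\frac{n}{\rho k\sqrt m}.
$$
*On this event, if $K>n/(\rho\sqrt m\,x_{\min})$, then $T_K=S$ and $x^*$ is the only solution of $Ax=b$ supported in $T_K$.*

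*Proof.* Define the *confined iteration* by using the same rule on $S$ and infinite weights outside $S$. By Lemma 2.2, its iterates $x^k$ depend on $A$ only through $M=P_{SS}$.

Let $\delta\le1/2$ be small in terms of $\varepsilon$, and put $\lambda=(1-\delta)\theta$. For large $n$, Lemma 3.1(i) gives $M\succeq\lambda I$ except with probability $2n^{-2\delta^2/C_0}$. Lemma 2.4 then applies to the confined iteration with $\Phi=\sqrt s$ and $\gamma=\delta$, and
$$
B^2\le(1+\delta)^3s+2r^2/\delta^3 .
$$
For large $n$ we also have $(n-s)\lambda\ge(1-\delta)^2m$. Choosing $\delta$ small and then $C_\varepsilon$ large, we obtain
$$
\frac{(n-s)\lambda}{2B^2}\ge(1+\varepsilon/4)\log(nK),\qquad B^2\le m/4 .
$$
By (2.1), Lemma 3.1(ii) and a union bound, $|\xi_j^k|\le1$ for all $j\notin S$ and $k\le K$, except with probability $2n^{-\varepsilon/4}$.

On this event, a weight of $1$ outside $S$ has the same effect as an infinite weight. By induction, the confined and original iterations agree up to step $K$. The error bound is $\|X^k\|\le B/\lambda\le n/\sqrt m$. An index $i\in S\setminus T_K$ has $|X_i^K|=K|x_i^*|$, which proves that $T_K=S$ for the stated $K$. Uniqueness follows from $M\succ0$. ∎

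Comparison with a run confined to the true support is the method of Tropp and Gilbert [19]. Osher et al. [15] use it, together with averaged paths, for Bregman inverse scale space. The new ingredient here is Lemma 2.4, which holds however the weights vary.

### 3.2. The Endpoint Iteration

At the endpoint, active coordinates are no longer shrunk. This allows us to replace $s$ by
$$
\kappa=\max_{t>0}\ \frac1{t^2}\sum_{i:\,|x_i^*|\le t}|x_i^*|^2\ \in[1,s].
$$
A similar ratio governs the sequential OMP of [8]. Thresholds that depend on the amplitudes also arise for message passing [17].

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Fix $x^*$ and $\rho$. Suppose $n\ge C_\varepsilon$ and*
$$
m\ge\big((4+\varepsilon)\kappa+C_\varepsilon r^2\big)\log n+C_\varepsilon s. \tag{3.1}
$$
*Then, with probability at least $1-n^{-1/C_\varepsilon}$, all endpoint iterates are supported in $S$, and for every $k\ge K_0:=1+n/(\rho\sqrt m\,x_{\min})$,*
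$$
T_k=S,\qquad\rho\|x^k-x^*\|\le\sqrt{2n}\,\exp\big(-\theta(k-K_0)/6\big). \tag{3.2}
$$

*Proof.* Let $\gamma\le1/2$ be small in terms of $\varepsilon$. Put $\delta=\gamma^2/54$ and $\lambda=(1-\delta)\theta$. By Lemma 3.1(i), we may assume that $M=P_{SS}$ satisfies $\|M-\theta I\|\le\delta\theta$. We study the confined endpoint iteration.

*Step 1: the energy.* Put
$$
\Phi=(1+2\gamma)\sqrt\kappa+2r,\qquad B=(1+\gamma)\Phi+r/\gamma\le3\sqrt\kappa+3r/\gamma .
$$
We prove $\|f^{k+1}\|\le\Phi$ by induction. For $k=1$ we have $\|f^2\|\le\|2Mx^*\|\le2r$.

Let $k\ge2$. Lemma 2.4 gives $\|q^j\|\le3B/\lambda$ for $j\le k$, so $\nu^j:=(M-\theta I)q^j$ has norm at most $6\delta B$. The vector $f^{k+1}$ is supported in $W=S\setminus T_k$, and $|f_i^{k+1}|\le|\xi_i^k|$. For $i\in W$ and $1\le j\le k$,
$$
\xi_i^j=\theta(j+1)x_i^*-\nu_i^j .
$$
Since $i$ was not activated at step $k$, we have $\theta k|x_i^*|\le1+|\nu_i^{k-1}|$.

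By the definition of $\kappa$, the indices with $\theta k|x_i^*|\le1+\gamma$ contribute at most $(1+\gamma)\sqrt\kappa$ to $\theta k\|\Pi_Wx^*\|$. Every other index of $W$ has $|\nu_i^{k-1}|>\gamma$, and hence $\theta k|x_i^*|\le2|\nu_i^{k-1}|/\gamma$. Therefore
$$
\|f^{k+1}\|\le\theta k\|\Pi_Wx^*\|+r+6\delta B\le(1+\gamma)\sqrt\kappa+r+\frac{18\delta B}{\gamma}\le\Phi .
$$

Thus $E_k\le B^2/\lambda$ for all $k$. For small $\gamma$ and large $C_\varepsilon$, condition (3.1) gives
$$
\frac{(n-s)\lambda}{2B^2}\ge(2+\varepsilon/4)\log n,\qquad B^2\le m/4. \tag{3.3}
$$
In particular, $E_k\le n/2$ and $\|X^k\|\le n/\sqrt m$.

*Step 2: convergence.* As in Theorem 3.2, the phase with $T_k=S$ begins no later than $K_0$. In that phase $f^{k+1}=0$, so
$$
E_{k+1}\le E_k/(1+\theta/2)\le\exp(-\theta/3)E_k .
$$
Since $\|M\|\le3/4$, we have $\|e^k\|^2\le4E_k$. This proves (3.2) for the confined iteration.

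*Step 3: no activation outside $S$.* The proof of Theorem 2.5(i) applies to the confined iteration with $R=\sqrt n$, because $\|v^k\|^2\le E_k$. Also $\lambda_T\ge\theta/2$ for $T\subseteq S$. Hence $\Delta_k\le1/n$ once $k-k_0\ge L:=\lceil20\theta^{-1}\log n\rceil$.

Mark the first $L$ steps of each phase and the last step of each finite phase. The marked steps are determined by $M$, and there are at most $(s+1)(L+1)=O(n\log n)$ of them. By (2.1), (3.3) and Lemma 3.1(ii), except with probability $n^{-\varepsilon/8}$ for large $n$,
$$
|\xi_j^k|\le1-2/n\qquad\text{for all marked }k\text{ and all }j\notin S .
$$
If $k$ is an unmarked step of a phase that ends at $k'$, then
$$
|\xi_j^k|\le(k'+1)|c_j(T)|+1/n\le|\xi_j^{k'}|+2/n\le1 .
$$
In the last phase $c(S)=0$, so its unmarked steps have $|\xi_j^k|\le1/n$. The confined and original iterations therefore agree at all steps. ∎

When the signal may depend on $A$, we no longer exclude false activations, but we can bound their number.

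**Theorem 3.4 (Uniform recovery).** *There is an absolute constant $C$ such that, if $m\ge Cs\log n$, the following holds with probability at least $1-n^{-s}$. For every $x^*$ with at most $s$ nonzero entries and every $\rho>0$ with $\rho\|x^*\|\le\sqrt s$, the endpoint iteration activates fewer than $2s$ indices and converges linearly to $x^*$.*

There is no restriction on the ratio of the largest to the smallest nonzero entry. The proof is in the Supplement.

## 4. Convergence Analysis for the Adaptive ADMM

We now return to (1.1) with $\alpha_k>0$. Section 4.1 compares it with the endpoint iteration, and Section 4.2 compares it with $\ell_1$ minimization and DCA.

### 4.1. Independence of the Lifting Function and the Decay Rate

We use Cartan's minimum modulus estimate [11, Chapter I, Theorem 11]. Let $\psi$ be entire with $|\psi(0)|=1$, and let $t_0>0$ and $\beta\in(0,1)$. For $|t|\le t_0$, outside a family of discs whose radii sum to at most $4\beta t_0$,
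$$
\log|\psi(t)|\ge-\Big(2+\log\frac{3\mathrm e}{2\beta}\Big)\log\max_{|z|\le2\mathrm et_0}|\psi(z)|. \tag{4.1}
$$

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.3, with $n$ sufficiently large. Each of the following statements holds with probability at least $1-n^{-1/C_\varepsilon}-n^{-1}$, simultaneously for all liftings of finite slope $G$ and all positive schedules as described.*

*(i) There is $\bar\alpha=\bar\alpha(A,x^*,\rho)>0$ such that (1.1) produces exactly the endpoint iterates whenever $G\sup_k\alpha_k\le\bar\alpha$.*

*(ii) Fix $\eta\in(0,1)$, and suppose also that*
$$
\rho x_{\min}\ge1/n,\qquad r\le\sqrt s,\qquad n\ge m\,(200\,s\log n/\eta)^2. \tag{4.2}
$$
*Then (1.1) produces exactly the endpoint iterates whenever $\rho G\alpha_k\le n(1-\eta)^k$ for all $k$.*

*In both cases $x^k\to x^*$ at the rate (3.2).*

*Proof.* We work on the event constructed in the proof of Theorem 3.3. On it, $M=P_{SS}$ satisfies $\theta/2\le\|M\|\le2\theta$. By Definition 2.1 and induction, it suffices to show that the endpoint iterates satisfy
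$$
|x_i^k|>G\alpha_k\qquad\text{for all }k\text{ and all }i\in T_k. \tag{4.3}
$$

An *itinerary* is a choice of an activation time $\tau_i\ge2$ and a sign for each $i\in S$. For a fixed itinerary, (2.3) expresses $x_i^k$ as a polynomial $p(M)$ in the entries of $M$. At $M=0$ the recursion is $x^{k+1}=x^k-\sigma^{k+1}$. Hence
$$
|p(0)|=1\qquad\text{whenever }k\ge\tau_i. \tag{4.4}
$$

(i) These are countably many nonzero polynomials, and $M$ has a density. Almost surely, none of them vanishes at $M$. Since $x_i^k\to x_i^*\ne0$, the numbers $|x_i^k|$ with $i\in T_k$ have a positive infimum. Take $\bar\alpha$ to be half of it.

(ii) We first restrict the range of $k$. In the first phase $\xi^k=(k+1)Px^*$, so no activation occurs before $k_{\min}:=1/(2\theta\sqrt s)$. By (4.2), $K_0\le n^2$ and $\eta\ge n^{-1/2}$. For $k\ge K:=2n^2$, the bound (3.2) then gives
$$
|x_i^k|\ge1/(2n)>n\exp(-\eta k)\qquad(i\in S).
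$$
It remains to treat $k_{\min}\le k\le K$ and itineraries whose times are all at most $K$. These give at most $(2K)^sKs\le n^{7s}$ polynomials. Fix one of them.

Write $M=t\Theta$ with $t=\|M\|$. By Lemma 3.1(iii), the conditional density of $t$ given $\Theta$ is $t^{sm/2-1}$ times a nonincreasing function. Its integral over $[0,t]$ is at most $1$, so its value at $t$ is at most $sm/(2t)$. For $t\ge\theta/2$, this is at most $sn$.

Next we bound $\psi(z)=p(z\Theta)$ for complex $|z|\le4\mathrm e\theta$. Put $\omega=4\sqrt\theta\le1$, so that $\|z\Theta\|\le\omega^2$. The recursion is
$$
e^{j+1}=e^j-\Pi_{T_{j+1}}z\Theta(X^j+e^j)-\sigma^{j+1},\qquad X^{j+1}=X^j+e^{j+1}.
$$
The quantity $H_j=\|e^j\|+\omega\|X^j\|$ therefore satisfies $H_{j+1}\le(1+\omega)^2(H_j+\|\sigma^{j+1}\|)$. Since $H_1\le2r$ and $\sum_j\|\sigma^j\|\le s$,
$$
|\psi(z)|\le r+(2r+s)\exp(2\omega k)\le n\exp(8k\sqrt\theta).
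$$

By (4.4), we may apply (4.1) with $t_0=2\theta$ and $\beta=n^{-11s}$. Outside a subset of $[0,2\theta]$ of length at most $16\beta\theta$,
$$
\log|\psi(t)|\ge-12s\log n\,\big(\log n+8k\sqrt\theta\big). \tag{4.5}
$$
Condition (4.2) gives $96s\sqrt\theta\log n\le\eta/2$ and $13s\log^2n<\eta k_{\min}/2$. So the right side of (4.5) exceeds $\log n-\eta k$, and $|p(M)|>G\alpha_k$.

The probability that $t\in[\theta/2,2\theta]$ lies in the exceptional set is at most $16\beta\theta sn\le16\beta n^2$. A union bound over the polynomials gives at most $16n^{2-4s}\le1/n$. This proves (4.3). ∎

Part (ii) allows a large initial value $\alpha_0$ and any fixed decay rate. In this regime, $\alpha_k$ is already negligible when the first coordinate is activated.

### 4.2. Comparing ADMM with $\ell_1$ Minimization and DCA

**Corollary 4.2.** *There is an absolute constant $\rho_0>0$ with the following property. Fix $\rho\in(0,\rho_0]$, $\alpha_0>0$, $\eta\in(0,1)$ and a lifting of finite slope. Let $n,s\to\infty$ with $s\le n^{0.3}$, and put $m=\lceil s\log n\rceil$. Let $x^*$ have a fixed support of size $s$, with independent $\mathcal N(0,1)$ entries that are independent of $A$. With probability tending to one, the adaptive ADMM (1.1) converges to $x^*$, while $x^*$ does not minimize $\|x\|_1$ subject to $Ax=b$.*

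*Proof.* Let $\phi$ be the standard normal density. The functions $z\mapsto z^2t^{-2}\mathbf 1_{z\le t}$ on $[0,\infty)$ have total variation $2$. By the Glivenko–Cantelli theorem, $\kappa/s$ converges in probability to the maximum of
$$
h(t)=2t^{-2}\int_0^tz^2\phi(z)\,dz .
$$
This function tends to zero at both ends of $(0,\infty)$. At a critical point, $h(t)=t\phi(t)\le\phi(1)<0.242$.

Take $\varepsilon=0.01$, and choose $\rho_0\le1/2$ with $C_\varepsilon\rho_0^2\le0.005$. With probability tending to one, $\kappa\le0.243s$, $\|x^*\|^2\le2s$ and $\rho x_{\min}\ge1/n$. Then (3.1) and (4.2) hold for large $n$, and Theorem 4.1(ii) proves the first claim.

If $x^*$ minimizes the $\ell_1$ norm, there is $\mu\in\mathbb R^m$ with $A_S^\top\mu=\operatorname{sign}x_S^*$ and $\|A_{S^c}^\top\mu\|_\infty\le1$. Since $\|A_S\|=(1+o(1))\sqrt m$ with high probability, $\|\mu\|^2\ge(1-o(1))/\log n$.

For a fixed unit vector $w$, independence of the columns gives
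$$
\Pr\big(\|A_{S^c}^\top w\|_\infty\le\sqrt{1.3\log n}\big)\le(1-n^{-0.66})^{n-s}\le\exp(-n^{0.33}).
$$
The unit sphere has a $1/n$-net with at most $(3n)^m=\exp(O(n^{0.3}\log^2n))$ points. With high probability, every column has norm at most $\sqrt n$. Hence, with high probability, $\|A_{S^c}^\top w\|_\infty\ge\sqrt{1.3\log n}-n^{-1/2}$ for all unit vectors $w$. This gives $\|A_{S^c}^\top\mu\|_\infty^2\ge1.3-o(1)$, a contradiction. ∎

*Remark 4.3.* The DCA of [16] solves a weighted $\ell_1$ problem exactly at each step. From the origin, its first iterate is an $\ell_1$ minimizer, which we take to be a basic solution. If $G\alpha_0$ is below the smallest nonzero magnitude of that solution, the weights vanish exactly on its support, and DCA never moves again. In the setting of Corollary 4.2, Theorem 4.1(i) therefore shows that, with high probability, ADMM succeeds and DCA fails for all sufficiently small $\alpha_0$. The same homotopy ends at $\ell_1$ minimization under DCA and at a matching pursuit under ADMM.

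## 5. Concluding Remarks

The lifted $\ell_1$ ADMM remains a sparse recovery method after its regularizer has vanished. Because the weights are computed from the previous iterate, a zero coordinate must cross a fixed threshold before it can move, however small $\alpha$ is. Together with the accumulation of residuals in the dual variable, this produces a matching pursuit.

Our recovery results assume noiseless Gaussian measurements and a start at the origin. They are asymptotic, and condition (4.2) is far from the $64\times1024$ experiments in [16], so they do not imply that $\eta$ is irrelevant at that size. For an arbitrary geometric schedule, we proved convergence of the last iterate only for $s$ up to about $n^{1/3}$. For larger $s$, we proved support recovery and a bound for the averages over a finite horizon, as well as convergence when $\alpha_0$ is small. Removing the last inequality in (4.2) remains open.

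## References

[1] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.

[2] R. F. Barber and E. Y. Sidky, Convergence for nonconvex ADMM, with applications to CT imaging, arXiv:2006.07278.

[3] M. Burger, M. Möller, M. Benning and S. Osher, An adaptive inverse scale space method for compressed sensing, *Math. Comp.* 82 (2013).

[4] E. J. Candès, M. B. Wakin and S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, *J. Fourier Anal. Appl.* 14 (2008).

[5] L. Chen and Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, *IEEE Trans. Signal Process.* 62 (2014).

[6] L. Demanet and X. Zhang, Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit, *Math. Comp.* 85 (2016).

[7] D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *J. Amer. Math. Soc.* 22 (2009).

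[8] A. K. Fletcher, S. Rangan and V. K. Goyal, Ranked sparse signal support detection, *IEEE Trans. Signal Process.* 60 (2012).

[9] R. Hesse, D. R. Luke and P. Neumann, Alternating projections and Douglas–Rachford for sparse affine feasibility, *IEEE Trans. Signal Process.* 62 (2014).

[10] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, *IEEE Trans. Inform. Theory* 61 (2015).

[11] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, revised edition, American Mathematical Society, 1980.

[12] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979).

[13] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[15] S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin, Sparse recovery via differential inclusions, *Appl. Comput. Harmon. Anal.* 41 (2016).

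[16] Y. Rahimi, S. H. Kang and Y. Lou, A lifted $\ell_1$ framework for sparse recovery, arXiv:2203.05125.

[17] K. Takeuchi, Generalized approximate message-passing for compressed sensing with sublinear sparsity, arXiv:2409.06320.

[18] A. Themelis and P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results, *SIAM J. Optim.* 30 (2020).

[19] J. A. Tropp and A. C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, *IEEE Trans. Inform. Theory* 53 (2007).

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, *IEEE Trans. Inform. Theory* 57 (2011).

## Supplement

We prove Theorem 3.4. The idea is to describe every run with $s$ false activations by one of $n^{O(s)}$ finite records, and to show that each record occurs with probability $\exp(-\Omega(m))$.

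*Proof of Theorem 3.4.* For large $C$, the condition $Cs\log n\le m\le n/2$ forces $n$ to be large. By Lemma 3.1(i) and a union bound, except with probability $n^{-s}/2$,
$$
\tfrac12\theta I\preceq P_{JJ}\preceq\tfrac32\theta I\qquad\text{for all }|J|\le2s. \tag{S.1}
$$
Assume (S.1), and put $\lambda=\theta/2\ge1/n$. For $Y,Y^-$ supported in such a set $J$,
$$
\|2Y-Y^-\|\le(2+\lambda^{-1/2})\sqrt{\mathcal E(Y,Y^-)}\le n\sqrt{\mathcal E(Y,Y^-)}. \tag{S.2}
$$

Let $S$ be a set of size $s$ that contains the support of $x^*$. If fewer than $s$ indices outside $S$ are activated, then Theorem 2.5(iii) and (S.1) show that $x^k\to x^*$ linearly.

Suppose instead that at least $s$ such indices are activated. Let $j_1,\dots,j_s$ be the first of them in order of activation, with ties broken arbitrarily. Put
$$
J_0=S,\qquad J_\ell=S\cup\{j_1,\dots,j_\ell\},\qquad k_\ell=\tau_{j_\ell}-1 .
$$
Then $T_{k_\ell}\subseteq J_{\ell-1}$. Lemma 2.4, with $J=J_s$, $\Phi=\sqrt{2s}$ and $\gamma=1$, gives $E_k\le32s/\theta\le n$ and $\|X^k\|\le n$ for $k\le k_s$. By (2.1),
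$$
|(Pq^{k_\ell})_{j_\ell}|>1,\qquad\|\Pi_{J_{\ell-1}^c}Pq^{k_\ell}\|^2\le32s/\theta. \tag{S.3}
$$

*Step 1: a finite record approximately determines $q^{k_\ell}$.* Put $L=\lceil40\theta^{-1}\log n\rceil$. Then $L+2\le n$ and $(1+\lambda)^{-L/2}\le n^{-6}$. For each $\ell$ define
$$
a_\ell=\max(1,k_\ell-L),\qquad w_\ell=x^*-\Pi_{T_{a_\ell}}x^*,\qquad Y^k=X^k+kw_\ell .
$$
The vector $Y^k$ is supported in $T_{\max(k,a_\ell)}$. By (2.3), for $a_\ell\le k<k_\ell$,
$$
\begin{aligned}
Y^{k+1}&=\Pi_{T_{k+1}}\big[(I-P)(2Y^k-Y^{k-1})+(k+1)Pw_\ell\big]-\sigma^{k+1},\\
q^{k_\ell}&=2Y^{k_\ell}-Y^{k_\ell-1}-(k_\ell+1)w_\ell .
\end{aligned}\tag{S.4}
$$
The initial vectors $Y^{a_\ell-1}$ and $Y^{a_\ell}$ are the restrictions of $X^{a_\ell-1}$ and $X^{a_\ell}$ to $T_{a_\ell}$. They have norm at most $n$, and they vanish if $a_\ell=1$. Moreover, $a_\ell\|w_\ell\|\le\|X^{a_\ell}\|\le n$, so
$$
\|(k+1)w_\ell\|\le n^2\qquad(a_\ell\le k\le k_\ell). \tag{S.5}
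$$

The *record* of the run consists of $S$, the sequence $j_1,\dots,j_s$, and one list for each $\ell$. For $k=a_\ell,\dots,k_\ell$ in order, this list contains $T_k$, $\sigma^k$, and the vector $(k+1)w_\ell$ rounded down entrywise to multiples of $n^{-4}$. The values of $k$ themselves are not recorded.

Define $\tilde q_\ell$ by running (S.4) from zero initial vectors, with the rounded vectors in place of $(k+1)w_\ell$. Given the record, $\tilde q_\ell$ is supported in $J_{\ell-1}$ and is a function of $P_{J_{\ell-1}J_{\ell-1}}$.

Consider the difference between the exact and the rounded recursions, measured in the seminorm $\sqrt{\mathcal E}$. The sets $T_k$ increase, so Lemma 2.3 applies at each step with $J=T_{k+1}$. Each step therefore contracts the difference by $(1+\lambda)^{-1/2}$ and adds a rounding error of at most $n^{-7/2}$. The initial difference is zero if $a_\ell=1$. Otherwise it is at most $3n$, and there are exactly $L$ steps. The final difference is thus at most $3n^{-5}+Ln^{-7/2}\le2n^{-5/2}$.

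By (S.2), $\|\tilde q_\ell-q^{k_\ell}\|\le2n^{-3/2}+n^{-7/2}\le1/2$. Hence (S.3) implies, for every $\ell$, the event
$$
\mathcal B_\ell=\Big\{|(P\tilde q_\ell)_{j_\ell}|\ge\tfrac12,\ \ \|\Pi_{J_{\ell-1}^c}P\tilde q_\ell\|\le7\sqrt{s/\theta}\Big\}.
$$

*Step 2: counting records.* We count the records that can arise from any signal and any matrix satisfying (S.1), so the resulting collection is deterministic. There are at most $n^{2s}4^s$ choices of $S$, of $j_1,\dots,j_s$, and of the activation signs on $J_s$. Fix these choices, and put $t_i=\min(\tau_i,\tau_{j_s})$ for $i\in J_s$, where $\tau_i=\infty$ if $i$ is never activated.

The rest of the record is determined by the signs of
$$
t_i-p,\qquad t_i-t_{i'}-p,\qquad(t_{j_\ell}-p)x_i^*-p'n^{-4},
$$
for integers $|p|\le n$ and $|p'|\le n^6$. The first family determines the lengths of the lists. The second determines the sets $T_k$ and the vectors $\sigma^k$. By (S.5), the third then determines the rounded vectors.

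These are at most $n^{10}$ polynomials of degree at most $2$ in the $3s$ variables $(t_i)_{i\in J_s}$ and $(x_i^*)_{i\in S}$. A family of $N$ polynomials of degree at most $D$ in $d$ real variables, with $N\ge d\ge2$, has at most $(50DN/d)^d$ sign patterns [13, Theorem 6.2.1]. There are therefore at most $n^{36s}$ records.

*Step 3: the probability of one record.* Fix a record. The event $\mathcal B_\ell$ is determined by $P_{J_\ell J_\ell}$. Since $n-|J_{\ell-1}|\ge n/2$, Lemma 3.1(ii) gives
$$
\Pr\big(\mathcal B_\ell\ \big|\ P_{J_{\ell-1}J_{\ell-1}}\big)\le2\exp\Big(-\frac{m}{784\,s}\Big).
$$
The sets $J_\ell$ are nested, so successive conditioning yields
$$
\Pr(\mathcal B_1\cap\dots\cap\mathcal B_s)\le2^s\exp(-m/784).
$$
Summing over the records gives at most $n^{36s}2^s\exp(-m/784)$, which is below $n^{-s}/2$ for large $C$. Together with the failure probability of (S.1), this proves the theorem. ∎
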